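# Causal Imitation for Factored Markov Decision Processes: the Limits of Partial Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruan, Zhang, Di and Bareinboim (2024) showed that when a hidden variable confounds the action, reward and transition of a Markov decision process, no positive demonstration law guarantees expert performance. Further causal assumptions can remove this obstruction. We ask which assumptions do so, when they are expressed by the causal diagram of a factored MDP. If the next-state variables have no effects within their own time step, we give a complete polynomial-time criterion. Either the impossibility theorem holds, or some positive demonstrations certify a policy far better than the expert. Our main result is that no such criterion exists once effects within a step are allowed. For state variables over a common finite alphabet of unspecified size, it is undecidable whether the impossibility theorem holds for a given diagram. This is so with one action, one reward and one freshly drawn hidden variable per step. For binary variables the problem is NP-hard. The proof constructs, from any coding network, a diagram that permits guaranteed imitation exactly when the network is solvable.

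## 1 Introduction

Experts often act on information that is never recorded. A learner who sees only their demonstrations cannot tell the effect of an action from the effect of the hidden reason for taking it. Ruan et al. [16] study this problem in Markov decision processes (MDPs) through partial identification: a policy is trusted only if it matches the expert in every model compatible with the data. They prove that no policy passes this test when the action, reward and next state share a hidden cause [16, Thm. 1]. They give algorithms for the cases where either the reward or the transition is unconfounded. Their guiding question is how much is possible between no confounding and full confounding.

There is more between these extremes than those two cases suggest. Consider a binary MDP with two independent fair hidden bits $B_1,B_2$ at each step. The expert plays $X=0$ with probability $0.96$ if $B_1=B_2$, and with probability $0.04$ otherwise. The next state is $S'=B_1$. The reward $Y$ equals $B_2$ if $X=0$, and is Bernoulli$(0.04)$ if $X=1$. The expert earns $0.27$ per step. Both the reward and the transition are confounded, and the natural lower bound [14] on the reward of action $0$ is only $0.25$.

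Suppose the learner knows just one more fact: $S'$ and $Y$ share no hidden cause with each other. Let $a$ and $b$ be the probabilities of $S'=1$ and $Y=1$ under $\mathrm{do}(X=0)$ at a given state. The data force $ab\ge0.24$ and $(1-a)(1-b)\ge0.24$. Hence
$$1\ge \frac{0.24}{b}+\frac{0.24}{1-b},$$
which gives $b\ge0.4$. Always playing $0$ is guaranteed to beat the expert.

Causal inference usually settles such questions with a complete graphical criterion. There is one for point identification [17], and there are backdoor criteria for imitation [11, 19], with scalable implementations [18]. These criteria ask whether a task is possible for *every* data distribution. Deciding imitability becomes NP-hard when context-specific independences are added [9].

Partial identification methods instead compute bounds for *one* given distribution [1, 20]. The impossibility theorem of [16] raises a third question: **for which diagrams can any data at all guarantee expert performance?** The answer would tell a practitioner, before collecting demonstrations, whether the available assumptions could ever support a guarantee.

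This paper answers the question for factored MDPs. Our contributions are as follows.

1. For diagrams without causal effects out of next-state variables within a step, we give a necessary and sufficient criterion. It allows any numbers of states, actions and rewards, any parent sets, and any pattern of confounding within a step.
2. For general diagrams, we show that the question contains the solvability problem of network coding, separately for each alphabet size.
3. We conclude that the question is undecidable. No effective proof system derives exactly the diagrams for which the impossibility theorem holds.

| | No synchronic arcs | Synchronic arcs allowed |
|---|---|---|
| Binary variables | Complete polynomial-time criterion (Thm. 1) | NP-hard (Cor. 1) |
| All alphabet sizes | The same criterion (Thm. 1) | Undecidable (Thm. 3) |

*Table 1: Deciding whether any demonstrations can guarantee expert performance. Synchronic arcs are defined in Def. 1.*

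Several ingredients come from earlier work. The three-variable graph in the example above is known to carry inequality constraints [6, 12]. The rule that a variable may recompute a parent whose inputs it shares appears in [7, 8]. Our criterion resembles the visible edges of Zhang [21], which concern confounding in ancestral graphs. The undecidability of network coding is due to Li [13]. To our knowledge, the classification and the reduction are new. The proofs of the lemma and theorems are in Appendices A and B.

### 1.1 Preliminaries

Let $\Sigma_q=\{0,\dots,q-1\}$, where $q\ge2$. In a structural causal model, each variable is determined by a mechanism $V\leftarrow f_V(\mathrm{pa}(V),\mathbf U_V)$. Here $\mathrm{pa}(V)$ is its set of observed parents, and $\mathbf U_V$ is a subset of a family of mutually independent exogenous variables. Two variables may read the same exogenous variable only if the diagram joins them by a bidirected edge. We write $N[V]$ for $V$ together with its bidirected neighbors.

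The *response* of $V$ is the random function $r_V=f_V(\cdot,\mathbf U_V)$ [1]. When all observed variables are finite, it takes finitely many values. If $V'\notin N[V]$, then $r_V$ and $r_{V'}$ are independent.

## 2 Challenges of Structured Confounding

We use the factored description of an MDP [3, 10]. The current state is $(S^1,\dots,S^n)$. One step produces action components $X^1,X^2,\dots$, next-state components $S'^1,\dots,S'^n$, and rewards $Y^1,\dots,Y^m$. We call these finitely many variables the *step variables*, and denote them by $\mathbf V$.

**Definition 1 (Diagram).** A diagram $G$ assigns to each step variable a set of parents among the current-state components and the step variables. It also specifies bidirected edges among the step variables. We require that:

- there is no directed cycle;
- the parents of an action are current-state components;
- rewards have no children, and at least one reward has an action as a parent.

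An arrow out of a next-state component is a *synchronic arc*. A diagram with no synchronic arcs is *flat*.

In a *model of $G$ over $\Sigma_q$*, all state and action components take values in $\Sigma_q$. Rewards take values in a fixed finite set $\mathcal Y$ with $\{0,1\}\subseteq\mathcal Y\subseteq[0,1]$. The initial state has law $\rho$. As in [16], the mechanisms do not change with time, and the exogenous variables are drawn afresh at each step.

The action mechanisms describe the expert. They determine the *demonstration law* $P$, which consists of $\rho$ and the kernel $P(\mathbf v\mid s)$ at every state $s$. It is *positive* if all these probabilities are positive. Following [16, Thm. 1], the law includes the rewards.

A policy $\pi$ replaces the action mechanisms by an arbitrary randomized function of the observed history and the current state. Fix $\gamma\in(0,1)$. The return of $\pi$ in a model $M$ is
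$$J_\pi(M)=\mathbb E_\pi\Big[\sum_{t\ge1}\gamma^{t-1}\sum_{j=1}^m Y^j_t\Big].$$
The expert's return depends only on $P$, and we denote it by $J_E(P)$. Let $\mathcal M(P)$ be the set of models of $G$ with demonstration law $P$. We consider only laws for which this set is nonempty.

**Definition 2 (Inimitable and certifiable diagrams).**

- $G$ is *inimitable over $\Sigma_q$* if, for every positive $P$, some $M\in\mathcal M(P)$ satisfies $J_\pi(M)<J_E(P)$ for all policies $\pi$.
- $G$ is *certifiable over $\Sigma_q$ with margin $c>0$* if, for every $\varepsilon>0$, there are a positive $P$ and a policy $\pi$ such that
$$J_E(P)\le\varepsilon\qquad\text{and}\qquad J_\pi(M)\ge c-\varepsilon\quad\text{for all }M\in\mathcal M(P).$$

The first property says that the impossibility theorem of [16] holds for $G$, with returns measured from the initial distribution. The second is a strong form of its failure.

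The next lemma lets us design certificates with zero probabilities and remove the zeros afterwards. Call $(\rho,\nu)$ a *relaxed model* if $\nu$ is a joint law of the responses under which $r_V$ and $r_{V'}$ are independent whenever $V'\notin N[V]$. Every model gives a relaxed model. Demonstration laws and returns are defined for relaxed models by drawing the responses from $\nu$ at each step.

**Lemma 1.** *Let $P_0$ be the demonstration law of a model of $G$. Suppose $J_\pi\ge c$ in every relaxed model with law $P_0$. For each $\varepsilon>0$, every law $P$ sufficiently close to $P_0$ satisfies*
$$J_E(P)\le J_E(P_0)+\varepsilon\qquad\text{and}\qquad J_\pi(M)\ge c-\varepsilon\quad\text{for all }M\in\mathcal M(P).$$
*Moreover, models of $G$ generate positive laws arbitrarily close to $P_0$.*

All certificates below therefore hold on a relatively open set of demonstration laws.

### 2.1 Imitation without Synchronic Arcs

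In a flat diagram, define the *relevant* variables recursively. Every reward is relevant. If $S^i$ is a parent of a relevant variable, then $S'^i$ is relevant.

**Definition 3 (Masked arrow).** An arrow $X\to W$ out of an action is *masked* if
$$\mathrm{pa}(X)\subseteq\mathrm{pa}(W)\qquad\text{and}\qquad N[X]\subseteq N[W].$$

**Theorem 1.** *Let $G$ be flat and let $q\ge2$.*

1. *If every arrow from an action to a relevant variable is masked, then $G$ is inimitable over $\Sigma_q$.*
2. *Otherwise, $G$ is certifiable over $\Sigma_q$ with margin $\gamma^d$ for some $0\le d\le n$.*

A masked child can be given everything the expert sees. It can then compute the action the expert would have taken and ignore the imitator's choice. If an arrow is not masked, suitable data prove that the child responds to the action actually taken. The criterion does not depend on $q$, and testing it requires only a graph search and comparisons of sets.

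## 3 Undecidability of Robust Imitation

Synchronic arcs give the worst-case model a new option. A variable that notices a departure from the expert's action can report it to the reward. To do so without changing the demonstration law, it must produce a combination of values that never occurs under the expert, given the hidden variable. A certificate must therefore leave no such combination available. We show that this requirement can express any network coding problem.

### 3.1 Coding Networks

A *network* $\mathcal N$ has messages $1,\dots,k$ and a finite ordered list of signals. Each signal $e$ has a set $\mathrm{in}(e)$ of inputs, consisting of messages and earlier signals. Some signals are *outputs*. An output is not an input of any signal, and it demands one message $j(e)$.

A *solution over $\Sigma_q$* assigns a function $\varphi_e:\Sigma_q^{\mathrm{in}(e)}\to\Sigma_q$ to each signal. For every message vector in $\Sigma_q^k$, every output must equal the message it demands. An acyclic communication network takes this form with one signal for each edge and one output for each demand at a node. We use the following published result.

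**Fact (Li [13]).** *No algorithm decides whether a given network has a solution over $\Sigma_q$ for some $q\ge2$.*

### 3.2 Imitation with Synchronic Arcs

Given $\mathcal N$, we build a diagram $G_{\mathcal N}$ with one action $X$ and one reward $Y$. Every pair of step variables is joined by a bidirected edge. A single hidden variable may thus affect the whole step, as in [16].

The state has components $Z,T_1,\dots,T_k$, whose next-state copies have no observed parents. These are the only current-state components with children. The remaining components are $A_j$ for each message, $C_e$ for each signal, $D_e$ for each output, and the alarm components described below. For these remaining components, the letters denote next-state copies.

| Variable | Parents |
|---|---|
| $X$ | $Z$ |
| $A_j$ | $X,\ Z,\ T_j$ |
| $C_e$ | the variables $A_j$ and $C_{e'}$ indexed by $\mathrm{in}(e)$ |
| $D_e$ | $X,\ Z,\ C_e$ |
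| $Y$ | $X$ and all alarm components |

A *view* is one of the following sets:

- **(a)** $\{Z,A_j\}$, for a message $j$;
- **(b)** $\{Z,D_e\}$, for an output $e$;
- **(c)** $\{Z,T_i,C_e\}\cup\{A_h:h\ne i\}$, for an output $e$ and a message $i\ne j(e)$.

For each view we add a *block* of $k+2$ alarm components. Each component in the block has exactly that view as its parent set. The diagram is computable in polynomial time and does not depend on $q$.

**Theorem 2.** *Let $\mathcal N$ be a network and let $q\ge2$.*

1. *If $\mathcal N$ has a solution over $\Sigma_q$, then $G_{\mathcal N}$ is certifiable over $\Sigma_q$ with margin $1/(1-\gamma)$.*
2. *Otherwise, $G_{\mathcal N}$ is inimitable over $\Sigma_q$.*

The margin in the first case is the entire range of possible returns.

To see the idea, note that $A_j$ and $D_e$ can compute the expert's action. They are therefore free to take any value when the imitator departs from it. Views (a) turn this freedom into an alarm unless each message uses the whole alphabet. Views (b) do so unless each output uses the whole alphabet. Views (c) do so unless each output is unaffected by the messages it does not demand. Mechanisms that avoid all three kinds of alarm give a solution of the network.

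**Theorem 3.** *No algorithm decides whether a given diagram is inimitable over every alphabet $\Sigma_q$. The set of such diagrams is not recursively enumerable.*

*Both statements hold for diagrams with one action, one reward and all bidirected edges present. They also hold under the promise that the diagram is either inimitable over every alphabet, or certifiable over some alphabet with margin $1/(1-\gamma)$.*

In particular, every sound system of mechanically checkable rules for proving inimitability misses some inimitable diagram. This contrasts with point identification, where each failure has a finite graphical witness [17].

## 4 Examples

**The unfactored MDP.** Take one state, one action and one reward, with arrows $S\to X$ and $S,X\to Y,S'$. There are eight patterns of bidirected edges on $\{X,Y,S'\}$. Both $Y$ and $S'$ are relevant, so Theorem 1 shows that only the full triangle is inimitable. This is the case treated in [16, Thm. 1]. The other seven patterns are certifiable. They include $Y\leftrightarrow X\leftrightarrow S'$, the pattern in Sec. 1, where neither the reward nor the transition is identifiable from the diagram.

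**Binary variables.** We use a network of Rasala Lehman and Lehman [15]. Given a graph $H$ without isolated vertices, take two messages. For each vertex, add a signal that reads both messages. For each edge, add two outputs that read its endpoint signals and demand one message each. A solution exists exactly when the vertex functions can be chosen so that adjacent pairs define bijections of $\Sigma_q^2$.

For $q=2$, each vertex function must be balanced. Up to complementation, the balanced functions of two bits are $a_1$, $a_2$ and $a_1\oplus a_2$. Two of them define a bijection exactly when they lie in different classes. So the network is solvable over $\Sigma_2$ exactly when $H$ is 3-colorable. Theorem 2 gives the following.

**Corollary 1.** *For binary variables, it is NP-hard to distinguish certifiable diagrams from inimitable ones.*

**Dependence on the alphabet.** For $H=K_4$, a solution is an orthogonal array of strength two and index one with four columns. This is equivalent to a pair of orthogonal Latin squares of order $q$, a connection used in network coding by [4]. For $q\ge2$, such a pair exists exactly when $q\notin\{2,6\}$ [2, 5].

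**Corollary 2.** *There is a diagram that is inimitable for $q=2$ and $q=6$, and certifiable with margin $1/(1-\gamma)$ for every other $q\ge2$.*

## 5 Conclusion

We studied which causal assumptions allow confounded demonstrations to guarantee expert performance. For flat diagrams, a local comparison between each action and its relevant children gives the complete answer. With synchronic arcs, no algorithm gives the answer.

The results have two limits. First, certifiability says that some demonstration laws support a guarantee, and a particular data set must still be checked by computing bounds. Second, Theorem 3 uses the convention that the state space is $\Sigma_q^n$. We have not settled decidability when each component's alphabet size may be chosen independently.

## A Proofs for Section 2

A *natural run* is the evaluation of one step, at a given state and with given responses, using the expert's action mechanisms. If a policy chooses the same actions as the natural run, then all step variables take their natural values.

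**Proof of Lemma 1.** The relaxed models form a compact set, since independence is a closed condition on a finite probability simplex. The demonstration law is a continuous function of $(\rho,\nu)$. So is $J_\pi$, because its finite-horizon truncations are polynomials that converge uniformly.

Suppose the bound on $J_\pi$ failed for a sequence of models whose laws tend to $P_0$. A limit point would be a relaxed model with law $P_0$ and $J_\pi\le c-\varepsilon$, contrary to the hypothesis. The bound on $J_E$ follows from its continuity in $P$.

For the last claim, start from a model with law $P_0$. Use private noise to replace each mechanism's output by a uniform value with probability $\eta$, and mix $\rho$ with the uniform law with weight $\eta$. This is a model of $G$. Its law is positive and tends to $P_0$ as $\eta\to0$. ∎

**Proof of Theorem 1, part 1.** Fix a model with positive law $P$. Let $X\to W$ be an arrow from an action to a relevant variable, and let $U$ be an exogenous variable read by $X$.

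The readers of $U$ form a bidirected clique containing $X$, so they all lie in $N[X]\subseteq N[W]$. We may therefore let $W$ read $U$, and the readers still form a clique. Repeat this until every relevant variable reads all exogenous inputs of its action parents.

Since $\mathrm{pa}(X)\subseteq\mathrm{pa}(W)$, the variable $W$ can now compute
$$X^\circ=f_X(\mathrm{pa}(X),\mathbf U_X).$$
In every relevant mechanism, replace each action argument $X$ by $X^\circ$. Then choose one reward $Y$ with an action parent $X$, and change it to output $0$ whenever $X\ne X^\circ$. Natural runs are unchanged, so the resulting model $\hat M$ belongs to $\mathcal M(P)$.

Couple any policy with the expert by using the same initial state and exogenous variables. In $\hat M$, each relevant next-state component depends only on the exogenous variables and the current values of relevant components. By induction, these components follow the same path under the policy and the expert. Every reward under the policy is therefore at most the corresponding expert reward.

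At the first step, the policy's action is independent of the exogenous variables given the state. By positivity, there is a positive probability that its value of $X$ differs from $X^\circ$ while the natural value of $Y$ is $1$. On this event the policy receives $Y=0$. Hence $J_\pi(\hat M)<J_E(P)$. ∎

**Proof of Theorem 1, part 2.** Let $X\to W$ be an unmasked arrow with $W$ relevant. By the definition of relevance, there are distinct variables
$$W=W_0,\ W_1,\ \dots,\ W_d,\qquad d\le n,$$
where $W_d$ is a reward, the others are next-state components, and the current copy of $W_{j-1}$ is a parent of $W_j$. For $1\le j\le d$, let $b_j$ be the indicator that this current copy equals $1$.

*The demonstrations.* Fix $\delta\in(0,1/2)$, and let $B_1,B_2$ be independent Bernoulli$(\delta)$ exogenous variables. Start at the all-zero state. Set $W_j=b_j$ for $j\ge1$. Set every other variable to $0$, except as specified by the first applicable case below.

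- **Case 1.** Some $S^i$ lies in $\mathrm{pa}(X)\setminus\mathrm{pa}(W)$. Set $X=\mathbb 1\{S^i=1\}$ and $W=\mathbb 1\{X=1\}$.
- **Case 2.** Some action parent of $W$ is not in $N[W]$. Rename that action $X$. Set $X=B_1$ and $W=\mathbb 1\{X=1\}$.
- **Case 3.** Otherwise $X\leftrightarrow W$, and there is $Z\in N[X]\setminus N[W]$. Since $G$ is flat and Case 2 fails, $Z$ is not a parent of $W$. Set
$$X=B_1\oplus B_2,\qquad W=\max(\mathbb 1\{X=1\},B_2),\qquad Z=B_1.$$
If $Z=W_j$ for some $j\ge1$, use $Z=\max(b_j,B_1)$ instead.

Each case defines a model of $G$. Call its law $P_0$. Under the expert, all variables remain zero until some $B_1$ or $B_2$ equals $1$. Thus
$$J_E(P_0)\le\sum_{t\ge1}\gamma^{t-1}\,2\delta t\,m=\frac{2\delta m}{(1-\gamma)^2}.$$

*The first step.* Take any relaxed model with law $P_0$. Let $\omega_x$ be the value of $r_W$ when $X=x$ and all other parents of $W$ are zero. We claim that $\omega_1=1$ almost surely.

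In Case 1, consider the state with $S^i=1$ and all other components zero. Almost surely, its natural run has $X=1$, all other actions zero, and $W=1$. Since $S^i$ is not a parent of $W$, this gives $\omega_1=1$.

In Case 2, consider the zero state. The event that the natural value of $X$ is $1$ depends only on $r_X$ and has probability $\delta$. On that event, $\omega_1=1$ almost surely. The claim follows because $r_X$ and $r_W$ are independent.

In Case 3, again consider the zero state. Let $\zeta$ be the value of $r_Z$ when all parents of $Z$ are zero. Under $P_0$, the event $X=0$ implies $Z=W$, and the event $X=1$ implies $W=1$. Hence, almost surely,
$$\zeta=\omega_0\quad\text{or}\quad\omega_1=1.\tag{1}$$
Both $(X,Z)=(0,0)$ and $(X,Z)=(0,1)$ have positive probability. So $\zeta$ takes each of the values $0$ and $1$ with positive probability. It is independent of $(\omega_0,\omega_1)$ because $Z\notin N[W]$. If $\omega_1\ne1$ had positive probability, so would the event $\{\omega_1\ne1,\ \zeta\ne\omega_0\}$. This contradicts (1), and the claim follows.

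*The policy.* At the first step, $\pi$ plays $X=1$ and sets the other actions to zero. At later steps it sets all actions to zero, except that in Case 1 it plays $X=\mathbb 1\{S^i=1\}$.

By the claim, $W_0=1$ at the first step. At any state with $b_j=1$, the law $P_0$ gives probability at least $1-2\delta$ to the event that the natural actions agree with the later-step rule of $\pi$ and $W_j=1$. On that event the policy also produces $W_j=1$. Responses are drawn afresh at each step, so $W_d=1$ at step $d+1$ with probability at least $(1-2\delta)^d$. Therefore
$$J_\pi\ge\gamma^d(1-2\delta)^d.$$
Choose $\delta$ small and apply Lemma 1. ∎

## B Proofs for Section 3

Write $T=(T_1,\dots,T_k)$. For a vector $a$, let $a_{-i}$ denote its coordinates other than $i$. In $G_{\mathcal N}$, a natural run depends on the current state only through $(Z,T)$.

**Proof of Theorem 2, part 1.** Let $(\varphi_e)$ be a solution over $\Sigma_q$. Define a deterministic model $M_0$ by
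$$X=\mathbb 1\{Z=1\},\quad A_j=T_j,\quad C_e=\varphi_e(\mathrm{pa}(C_e)),\quad D_e=C_e,\quad Y=\mathbb 1\{X=1\}.$$
Set all alarm components and the next-state copies of $Z$ and $T$ to zero. Start at the zero state. The resulting law $P_0$ has $J_E(P_0)=0$.

Take any relaxed model with law $P_0$. The kernel is deterministic and there are finitely many states. So, almost surely, the responses reproduce the natural run of $M_0$ at every state simultaneously. This gives the following property.

> (∗) Each response agrees with the mechanism of $M_0$ at every parent configuration that occurs in some natural run of $M_0$.

Fix such responses and any state, and set $X=1$. Let $a\in\Sigma_q^k$ be the resulting values of $A_1,\dots,A_k$. We make no claim about $a$ or about the values of the variables $D_e$.

Compare this run with a natural run of $M_0$ in which $T=a$. By (∗) and induction along the signals, every $C_e$ has the same value in both runs. In particular, $C_e=a_{j(e)}$ for each output $e$.

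Next, every view has a value that occurs in a natural run of $M_0$ with the same $Z$:

- For view (a), take a run with $T_j=a_j$.
- For view (b), take a run in which $T_{j(e)}$ is the present value of $D_e$.
- For view (c), keep the present value of $T_i$ and take $T_{-i}=a_{-i}$. This run has $A_{-i}=a_{-i}$. It also has $C_e=a_{j(e)}$, because $j(e)\ne i$.

By (∗), all alarm components are zero. The parents of $Y$ now have the values they take in a natural run with $Z=1$. Applying (∗) once more gives $Y=1$.

Thus the policy that always plays $X=1$ has return $1/(1-\gamma)$ in every relaxed model with law $P_0$. Lemma 1 completes the proof. ∎

**Proof of Theorem 2, part 2.** Suppose $\mathcal N$ has no solution over $\Sigma_q$. Fix any model of $G_{\mathcal N}$ with positive law $P$. All bidirected edges are present, so we may assume that there is one exogenous variable $U$, equal to the tuple of responses and read by every mechanism.

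Given $U=u$, call a value of a view *unnatural* if it occurs in no natural run as $(Z,T)$ ranges over $\Sigma_q^{k+1}$.

*Step 1: every block has an unused word.* For fixed $u$, a block takes at most $q^{k+1}$ values in natural runs. It has $q^{k+2}$ possible values. For each $u$ and each block, choose a value that occurs in no natural run, and call it the *alarm word*.

*Step 2: some view can always be made unnatural.* Fix $u$ and $z$. We claim that one can override some of the $A_j$ by functions of their own $T_j$, and some of the $D_e$ by constants, with the following effect. When $Z=z$, some view is unnatural for every value of $T$ and $X$. The mechanisms of the $C_e$ are left unchanged.

Let $x=f_X(z,u)$ and $g_j(\tau)=f_{A_j}(x,z,\tau,u)$. For $a\in\Sigma_q^k$, let $c_e(a)$ be the value of $C_e$ when $U=u$ and $(A_1,\dots,A_k)=a$. This is well defined, because signals read only messages, earlier signals and $U$. Every view contains $Z$, so it suffices to compare with natural runs in which $Z=z$.

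**(i) Some $g_j$ is not onto.** Override $A_j$ by a value outside its image. The view $\{Z,A_j\}$ is then unnatural.

**(ii) For some output $e$, the function $c_e$ is not onto.** The natural value of $D_e$ has the form $f_{D_e}(x,z,c_e(a),u)$, so it takes fewer than $q$ values. Override $D_e$ by a missing value. The view $\{Z,D_e\}$ is then unnatural.

**(iii) Neither of these holds.** Suppose that, for every output $e$, the function $c_e$ depended only on $a_{j(e)}$. Being onto, it would have the form $\sigma_e(a_{j(e)})$ for a permutation $\sigma_e$ of $\Sigma_q$. Take the mechanisms of the signals at $u$, and compose each output mechanism with $\sigma_e^{-1}$. No signal reads an output, so this would solve $\mathcal N$ over $\Sigma_q$, a contradiction.

Hence there are an output $e$, a message $i\ne j(e)$ and a vector $a_{-i}$ such that $\alpha\mapsto c_e(a_{-i},\alpha)$ is not constant. Here $\alpha$ occupies coordinate $i$. Override $A_h$ by $a_h$ for each $h\ne i$. Override $A_i$ by a value $\alpha$, chosen as a function of $T_i$, such that
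$$c_e(a_{-i},\alpha)\ne c_e\big(a_{-i},g_i(T_i)\big).$$
Every natural run with these values of $u$ and $z$ satisfies
$$C_e=c_e\big(A_{-i},g_i(T_i)\big).$$
This identity involves only variables in view (c) for $(e,i)$, and the overridden run violates it. That view is therefore unnatural, which proves the claim.

*Step 3: the worst-case model.* Define $\hat M$ by three changes.

1. If $X\ne f_X(Z,U)$, the variables $A_j$ and $D_e$ follow the overrides chosen for $(U,Z)$ in Step 2.
2. If a block's view is unnatural given $U$, each component in the block outputs its letter of the alarm word.
3. If any block displays its alarm word, then $Y=0$.

In all other situations the original mechanisms apply. Each change uses only the variable's parents and $U$, so $\hat M$ is a model of $G_{\mathcal N}$. In a natural run the first change is not triggered, and so neither is the second or the third. Hence $\hat M\in\mathcal M(P)$.

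*Step 4: comparison of returns.* Couple any policy with the expert through the initial state and the variables $U_t$. The next-state copies of $Z$ and $T$ have no observed parents, so $(Z_t,T_t,U_t)$ is the same in both processes for every $t$.

If the policy plays the expert's action at step $t$, it receives the expert's reward. If it plays another action, some view is unnatural, the corresponding block displays its alarm word, and the reward is $0$. Thus the policy never receives more than the expert.

At the first step, its action is independent of $U_1$ given the state. By positivity, there is a positive probability that the expert plays a different action and receives reward $1$. Therefore $J_\pi(\hat M)<J_E(P)$ for every policy $\pi$. ∎

**Proof of Theorem 3.** A diagram cannot be both inimitable and certifiable over the same alphabet. By Theorem 2, $G_{\mathcal N}$ is therefore inimitable over every $\Sigma_q$ exactly when $\mathcal N$ has no solution over any $\Sigma_q$. Each $G_{\mathcal N}$ has the stated form and satisfies the promise. Undecidability now follows from Li's theorem.

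The solvable networks are recursively enumerable, since one can search through all $q$ and all function tables. If the diagrams that are inimitable over every alphabet were recursively enumerable, then the unsolvable networks would be too. Solvability would then be decidable, contrary to Li's theorem. ∎
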